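# Unaligned Wireless Federated Learning Fits Each User at Its Own SNR: Wide ReLU Classifiers on Separable Non-I.I.D. Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analog aggregation in wireless federated learning usually relies on channel inversion, which lowers every user to the signal-to-noise ratio (SNR) of the weakest. Chang, Seif and Tandon showed that this alignment can be skipped for i.i.d. gradients, and left the non-i.i.d. case open. We treat arbitrary data partitions for classification over a fading channel with real gains, assuming that the model can fit the pooled data. We cover linear classifiers, and bias-free fully connected ReLU networks of any depth whose hidden widths are at least twice the number of samples. For networks, the cross-entropy loss carries a small margin offset. All users send clipped gradients at full power, and nobody knows the channel. We prove that the data of user $k$ are fitted with probability $1-\epsilon$ at each round $t\ge M/\mathrm{SNR}_k$. The non-explicit constant $M$ depends on $\epsilon$, the learning problem, a fading parameter and an upper bound on the SNRs, but not on how unequal the SNRs are. No protocol has a better dependence on $\mathrm{SNR}_k$. When every $t\,\mathrm{SNR}_k$ is either large or small, we also identify the law of the trained model. In this regime, for labels from a Gaussian leaky-ReLU teacher and a vanishing offset, its test error is asymptotically within a factor of two of that of any protocol.**

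***Index Terms*—Federated learning, wireless aggregation, non-i.i.d. data, deep networks, reflected diffusions.**

## I. Introduction

In analog wireless federated learning (FL), users transmit their gradients simultaneously and the parameter server (PS) receives a weighted sum. The usual design equalizes the weights by channel inversion. This requires channel state information (CSI), and one poor link then slows down everyone. Truncated inversion [2] drops the poor links together with their data.

Chang, Seif and Tandon [1] asked whether alignment is needed at all. For i.i.d. local gradients, they showed that full power transmission has a better convergence bound than alignment. With non-i.i.d. data, the obstacle is that unequal gains change the objective being minimized.

Other works avoid this bias or pay for it. Identically distributed fading removes it on average [3]. Under unequal path losses, the non-convex bound of Abrar and Michelusi [4] has a bias term that does not decay with time. Xiang *et al.* [5] remove the bias using truncated inversion, local CSI and a modified broadcast rule, with an analysis based on the least available uplink. The last two results apply to general smooth losses. They leave open whether plain full power aggregation can learn the data of weak users without delaying the strong ones.

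There are reasons to expect classification to behave well. The effect of sample weights fades during training on separable data [6]. This is proved for convergent weights in noiseless linear and kernel-regime models [7]. Trained networks empirically resemble Bayesian posterior samples [8], and channel noise has been used for Langevin sampling under power control [9]. Global convergence of regularized Langevin dynamics in deep networks is studied in [10]. Under time-varying unaligned gains, however, there is no fixed objective and no Gibbs measure.

**Main Contributions:** Under the conditions of Section II, we prove the following.

1. Full power aggregation fits user $k$ after $O(1/\mathrm{SNR}_k)$ rounds, uniformly over the SNRs of the other users. This holds from any initialization and at fixed width.
2. When each $t\,\mathrm{SNR}_k$ is large or small, the rescaled model is close to a Gaussian conditioned on fitting the users with large $t\,\mathrm{SNR}_k$. Their relative gains do not appear in this law.
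3. No protocol, even with full CSI and feedback, learns appreciably from the remaining users. Alignment learns almost nothing from anyone if one such user is present.

We also show that the gains do affect the limit when the model cannot fit the data, and that phase errors can prevent learning.

## II. System Model

**Wireless Channel Model:** There are $K$ users. In round $t$ the PS receives

$$\mathbf y_t=\sum_{k=1}^K h_{k,t}\mathbf x_{k,t}+\mathbf n_t\in\mathbb R^d,\qquad \|\mathbf x_{k,t}\|^2\le P_k, \tag{1}$$

where $d\ge3$ and $\mathbf n_t\sim\mathcal N(0,N_0I)$. The law of the real gain vector may depend on all past gains and outputs. Write $\mathbb E_t$ for expectation given the past. We assume nominal gains $\bar h_k>0$ and a constant $B$ such that, for every history,

$$\mathbb E_t h_{k,t}\ge \bar h_k,\qquad \mathbb E_t\exp\!\big(|h_{k,t}|/(B\bar h_k)\big)\le2. \tag{2}$$

This includes static gains, Rayleigh amplitudes, and the Gaussian gains simulated in [1]. Set $\mathrm{SNR}_k=\bar h_k^2P_k/N_0$. We fix an upper bound $\mathrm{SNR}_{\max}$ on these numbers and impose no lower bound.

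**Federated Learning Problem:** The users hold $N$ samples in total, from $Q$ classes, partitioned arbitrarily. The logits $\Phi_c(\mathbf w;\mathbf u)$ are locally Lipschitz, semialgebraic, and positively homogeneous of integer degree $H\ge1$ in $\mathbf w\in\mathbb R^d$. Bias-free ReLU networks with $H$ layers are of this type.

For a sample $(\mathbf u,v)$ and a class $c\ne v$, indexed jointly by $j$, define the margin

$$q_j(\mathbf w)=\Phi_v(\mathbf w;\mathbf u)-\Phi_c(\mathbf w;\mathbf u)-\Omega\|\mathbf w\|^H. \tag{3}$$

The loss of the sample is $\log(1+\sum_{c\ne v}e^{-q_j})$. Here $\Omega\ge0$ is an offset, and $\Omega=0$ gives the usual cross-entropy. Let $\partial q_j$ be the Clarke subdifferential. On the null set where $q_j$ is not differentiable, $\nabla q_j$ denotes a measurable selection from $\partial q_j$.

For a set $S$ of users, let $J_S$ index their margins, and put

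$$U_S=\{\mathbf w: q_j(\mathbf w)>0\text{ for all }j\in J_S\}.$$

Every model in this cone classifies the data of $S$ correctly. Let $\pi_S$ be $\mathcal N(0,I)$ conditioned on $U_S$.

**Assumption 1.** *For every nonempty $S$, the cone $U_S$ is nonempty and connected. Moreover, at each unit vector $\theta$ with $\min_{j\in J_S}q_j(\theta)=0$,*

$$0\notin\operatorname{conv}\bigcup\{\partial q_j(\theta): j\in J_S,\ q_j(\theta)=0\}.$$

**Proposition 1.** *Suppose that some model gives every sample a strictly largest logit at its label. Then Assumption 1 holds:*

*(i) for linear models with $\Omega=0$;*

*(ii) for all sufficiently small $\Omega>0$, if the cones $U_S$ are connected at $\Omega=0$.*

*The condition in (ii) holds for bias-free fully connected ReLU and leaky-ReLU networks of any depth with all hidden widths at least $2N$.*

## III. Main Results & Discussions

### A. Full Power Transmission Scheme

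In each round, user $k$ computes the average loss gradient $\mathbf g_{k,t}$ on a uniformly random mini-batch of fixed size. Given the past, the gain vector, the batches and the noise are independent. The user clips the gradient to $\hat{\mathbf g}_{k,t}=\mathbf g_{k,t}\min(1,L/\|\mathbf g_{k,t}\|)$, and

$$\mathbf x_{k,t}=\frac{\sqrt{P_k}}{L}\hat{\mathbf g}_{k,t},\qquad \mathbf w_{t+1}=\mathbf w_t-\eta\,\mathbf y_t. \tag{4}$$

This is the full power scheme of [1] with constant post-processing, and with clipping to enforce the gradient bound. The step size $\eta>0$ is arbitrary. We write

$$\sigma=\eta\sqrt{N_0},\qquad a_{k,t}=\eta h_{k,t}\sqrt{P_k}/L,\qquad \alpha_k=\sigma\sqrt{\mathrm{SNR}_k}/L.$$

### B. Convergence and Optimality

**Theorem 1.** *Let Assumption 1 hold. Fix the model, data, batch sizes, $\Omega,L,\sigma,B,\mathrm{SNR}_{\max}$ and $\mathbf w_0$. For every $\epsilon>0$ there is an $M$ such that the following hold for every channel satisfying (2) and every $t$.*

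*(a) If $t\,\mathrm{SNR}_k\ge M$, then $\mathbf w_t$ classifies all data of user $k$ correctly with probability at least $1-\epsilon$.*

*(b) If $S\neq\emptyset$ and $t\,\mathrm{SNR}_k\ge M$ for all $k\in S$, then*

$$\Big\|\mathrm{Law}\Big(\frac{\mathbf w_t}{\sigma\sqrt t}\Big)-\pi_S\Big\|_{\rm TV}\le\epsilon+B\sum_{k\notin S}\sqrt{t\,\mathrm{SNR}_k}. \tag{5}$$

Rescaling does not change predictions. With widely separated SNRs, the classifier therefore passes through a sequence of laws $\pi_S$, and user $k$ joins $S$ at a time of order $1/\mathrm{SNR}_k$. For any fixed channel, the final limit is $\pi_{\{1,\dots,K\}}$, the same as with equal gains.

The constant $M$ comes from a compactness argument and may be very large. The next result shows that the dependence on the SNRs is optimal. A *protocol* lets each user send any signal satisfying (1) that is computed from its data, random seeds, all current and past gains, and all past outputs.

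**Theorem 2.** *For any protocol and any $S$, let $P$ be the law of the seeds, gains and outputs over $t$ rounds. Let $P'$ be their law when the users outside $S$ are silent. Then*

$$\max\{\mathrm{KL}(P\|P'),\mathrm{KL}(P'\|P)\}\le B^2\Big(\sum_{k\notin S}\sqrt{t\,\mathrm{SNR}_k}\Big)^2. \tag{6}$$

*In particular, consider two datasets that differ only in one label held by user $k$. A protocol that fits this user with probability $3/4$ on both needs $t\ge1/(16B^2\,\mathrm{SNR}_k)$.*

The two theorems also compare test errors. Take a leaky-ReLU network as in Proposition 1, with nonzero slope. Fix arbitrary nonzero training inputs and any distribution of nonzero test inputs. Let all labels come from the same network with weights $\mathbf w^*\sim\mathcal N(0,I)$. Let $R_S$ be the Bayes test error given the data of $S$.

**Corollary 1.** *In this setting, consider static channels and horizons along which $t\,\mathrm{SNR}_k\to\infty$ for $k\in S\ne\emptyset$ and $t\,\mathrm{SNR}_k\to0$ otherwise. The expected test error satisfies:*

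*(i) $\liminf\,\mathrm{err}\ge R_S$ for every sequence of protocols;*

*(ii) $\limsup_{\Omega\downarrow0}\limsup\,\mathrm{err}\le2R_S$ for the scheme (4);*

*(iii) $\mathrm{err}\to1-1/Q$ when all users align to the weakest one, with any step sizes, if some user is outside $S$.*

Scheme (4) achieves (ii) without knowing $S$, the gains or the horizon.

**Remark 1.** *The scale $\|\mathbf w_t\|\asymp\sqrt t$ explains these results. At this scale, a user with $t\,\mathrm{SNR}_k\gg1$ acts as a reflecting wall, as in the penalization construction of reflected diffusions [11]. A gain changes the strength of the wall but not its normal direction. The proof has to handle nonsmooth, non-convex corners where walls of arbitrarily different strengths meet.*

When the data cannot be fitted, the gains remain visible in the limit.

**Theorem 3.** *Suppose that $\min_jq_j(\mathbf w)<0$ for all $\mathbf w\ne0$. Use full batches and static positive gains $\mathbf a=(a_1,\dots,a_K)$. Then $\mathrm{Law}(\mathbf w_t)$ converges in total variation. If $\sum_kv_k\hat{\mathbf g}_k(\mathbf w)\ne0$ on a set of positive measure, no three gain vectors on a line with direction $\mathbf v$ have the same limit.*

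## IV. Examples

**An explicit rate for linear models:** Let $\Omega=0$, $\mathbf w_0=0$, $\|\nabla q_j\|\le L$, and $\langle\nabla q_j,\mathbf e\rangle\ge\gamma_*>0$ for all $j$ and some unit vector $\mathbf e$. No clipping occurs. Let $\mathrm{err}_k$ be the training error rate of user $k$.

A misclassified sample has softmax mass at least $1/2$ on wrong classes. Hence $\mathbb E\langle\mathbf e,\mathbf w_T\rangle\ge\frac12\gamma_*\alpha_k\sum_{t<T}\mathbb E\,\mathrm{err}_k(\mathbf w_t)$. Expanding $\|\mathbf w_{t+1}\|^2$ and using $qe^{-q}\le1/e$ gives $\mathbb E\|\mathbf w_T\|^2\le C_0T$, where $C_0=\sigma^2d+BQA+2B^2L^2A^2$ and $A=\sum_k\alpha_k$. In the noise-limited case $C_0\le2\sigma^2d$, every user therefore satisfies

$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_k(\mathbf w_t)\le\frac{3L}{\gamma_*}\sqrt{\frac{d}{T\,\mathrm{SNR}_k}}. \tag{7}$$

**Phase errors can prevent learning:** Take logits $(\langle\mathbf u,\mathbf w\rangle,0)$, $\Omega=0$ and $L=1$. Two users hold one sample each of the first class, $\mathbf u_\pm=(\sin\beta,\pm\cos\beta,0,\dots)$, where $\beta>0$ is arbitrarily small. These data are separable.

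Suppose that the two static channels rotate the first two coordinates by $\pm2\beta$. The updates are then positive multiples of $(-\sin\beta,\pm\cos\beta,0,\dots)$. The first coordinate of $\mathbf w_t$ always has nonpositive drift. Whenever it is negative, some sample is misclassified and the drift is below a negative constant. It thus tends to $-\infty$ almost surely, and the data are eventually never fitted.

## V. Conclusion

For classifiers satisfying Assumption 1, power alignment is unnecessary with non-i.i.d. data. Full power aggregation fits each user on the time scale set by that user's own link, and its limit law does not depend on the gains. Explicit constants for deep networks, and removal of the offset and width conditions, remain open.

## Appendix A: Proof of Theorem 1

We use Theorem 2, which is proved independently in Appendix B, and four published facts. In the first two, $q$ is locally Lipschitz and semialgebraic.

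- **(F1)** [12] As $y\to x$, $q(y)-q(x)-\langle\zeta,y-x\rangle=o(\|y-x\|)$, uniformly over $\zeta\in\partial q(y)$.
- **(F2)** [13] There is a finite smooth stratification of $\mathbb R^d$, compatible with any given finite family of semialgebraic sets, such that $q$ is smooth on each stratum. Every $\zeta\in\partial q(x)$ projects onto the tangent space of the stratum as the gradient of this restriction.
- **(F3)** [14] Suppose that a locally finite measure on an open subset of $\mathbb R\times\mathbb R^d$ annihilates $(\partial_s+a^{il}\partial_i\partial_l+b^i\partial_i)\psi$ for all test functions $\psi$. If $a$ is Lipschitz and uniformly elliptic and $b$ is bounded, then the measure has a continuous density with spatial gradient in $L^2_{\rm loc}$.
- **(F4)** [15] For $d\ge3$, a set of finite $(d-2)$-dimensional Hausdorff measure has zero $2$-capacity.

The *$S$-system* is the scheme (4) with only the users in $S$ transmitting:

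$$w_{t+1}=w_t+b_t+\sigma\xi_t,\qquad b_t=-\sum_{k\in S}a_{k,t}\hat g_{k,t},\qquad \xi_t\sim\mathcal N(0,I). \tag{8}$$

Let $\alpha_{\max}=\sigma\sqrt{\mathrm{SNR}_{\max}}/L$. Put $\alpha=\min_{k\in S}\alpha_k$, with $\alpha=\alpha_{\max}$ if $S=\emptyset$. In this appendix $x_t=w_t/(\sigma\sqrt t)$.

**Proposition 2.** *For each $S$ and $\epsilon>0$ there is an $M$, independent of $w_0$ and the channel, such that the $S$-system satisfies $\|\mathrm{Law}(x_t)-\pi_S\|_{\rm TV}\le\epsilon$ for all $t\ge M(\|w_0\|^2+\alpha^{-2})$.*

*Deduction of Theorem 1.* For fixed $w_0$, Proposition 2 gives a threshold $M(\epsilon)$, common to all nonempty $S$, such that $t\min_{k\in S}\mathrm{SNR}_k\ge M(\epsilon)$ suffices. Part (b) follows from (6) and Pinsker's inequality.

For part (a), data processing gives, for any event $E$,

$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+1. \tag{9}$$

Order the SNRs decreasingly. Set $M_{K+1}=0$ and, for $l=K,\dots,1$,

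$$D_l=B^2K^2M_{l+1},\qquad M_l=\max\{M_{l+1},M(e^{-(D_l+1)/\epsilon})\}.$$

If $t\,\mathrm{SNR}_k\ge M_1$, let $l\ge k$ be the largest index with $t\,\mathrm{SNR}_l\ge M_l$. Take $S=\{1,\dots,l\}$. In the $S$-system, $E=\{w_t\notin U_S\}$ has probability at most $e^{-(D_l+1)/\epsilon}$. By (6), the divergence between the full system and the $S$-system is at most $D_l$. Then (9) gives $P(E)\le\epsilon$. ∎

We prove Proposition 2 by induction on $|S|$. For $S=\emptyset$, the claim holds because $x_t\sim\mathcal N(w_0/(\sigma\sqrt t),I)$.

Now fix $S\neq\emptyset$ and write $U=U_S$, $\pi=\pi_S$. Indices $j$ range over $J_S$. Constants $c,C>0$ never depend on $w_0$ or the channel. Define

$$\rho_t=\|w_t\|,\quad\theta_t=w_t/\rho_t,\quad\gamma(w)=\min_jq_j(w/\|w\|),\quad I_t=\sum_{k\in S}\alpha_k\mathbb E_t\|\hat g_{k,t}\|,$$

and write $\gamma_t=\gamma(w_t)$. By (2), $\alpha_k\le\mathbb E_ta_{k,t}\le B\alpha_k$ and $\mathbb E_ta_{k,t}^2\le2B^2\alpha_k^2$. Hence $\mathbb E_t\|b_t\|+\mathbb E_t\|b_t\|^2\le CI_t$. The increments of $w_t$ have uniformly exponential tails.

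Homogeneity gives $\partial q_j(w)=\|w\|^{H-1}\partial q_j(w/\|w\|)$. It also gives Euler's identity, $\langle\zeta,w\rangle=Hq_j(w)$ for $\zeta\in\partial q_j(w)$.

### 1. Geometry

Call a vector $e$ *$\kappa$-inward* at a unit vector $\theta$ if $\langle e,\zeta\rangle\ge\kappa$ whenever $q_j(\theta)\le\kappa$ and $\zeta\in\partial q_j(\theta)$.

**Lemma 1.** *For each $\delta>0$ there are $\kappa>0$ and finitely many functions $V_m(w)=\langle z_m,w\rangle-c_m\|w\|$, with $\|z_m\|=1$ and $0<c_m<1$, such that the following hold on the unit sphere, with $V=\max_mV_m$.*

*(i) $\gamma\ge0$ implies $V>0$, and $V>0$ implies $\gamma>-\delta$.*

*(ii) If $V_m(\theta)\ge0$, then $\nabla V_m(\theta)$ is $\kappa$-inward at $\theta$.*

*Proof.* By compactness, it suffices to find one suitable spherical cap around each unit $x$ with $\gamma(x)\ge0$. If $\gamma(x)>0$, a small cap centered at $x$ works, since (ii) is vacuous for small $\kappa$.

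Let $\gamma(x)=0$, and call $j$ active if $q_j(x)=0$. By Euler's identity, active subgradients at $x$ are orthogonal to $x$. Assumption 1 therefore gives a unit $e\perp x$ and $\beta>0$ with $\langle e,\zeta\rangle\ge2\beta$ for all of them.

For small $r$, take $z=(x+re)/\sqrt{1+r^2}$ and $c_m=1-2r^2$. The cap $\{V_m\ge0\}$ is $\{\|\theta-z\|\le2r\}$. It contains $x$ in its interior and lies within $3r$ of $x$. On it,

$$\nabla V_m(\theta)=re+(x-\theta)+O(r^2).$$

For active $j$ and $\zeta\in\partial q_j(\theta)$, upper semicontinuity of $\partial q_j$ and (F1) give

$$\langle\nabla V_m(\theta),\zeta\rangle\ge\beta r-q_j(\theta)-o(r).$$

Take $\kappa=\beta r/3$. For small $r$, the right side is at least $\kappa$ when $q_j(\theta)\le\kappa$. Also, inactive margins exceed $\kappa$ on the cap, and $\gamma>-\delta$ there. ∎

### 2. Drift estimates

**Lemma 2.** *(i) Let $\|e\|\le2$, let $e$ be $\kappa$-inward at $\theta_t$, and let $\rho_t$ exceed a constant. Then $\langle e,\mathbb E_tb_t\rangle\ge cI_t-C\rho_t^{-3}$. If also $\gamma_t\le0$, then $I_t\ge c\alpha$. The constants depend on $\kappa$.*

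*(ii) For every $\delta>0$,*

$$\mathbb E_t\rho_{t+1}^2-\rho_t^2\le C-c\,\delta\alpha\rho_t\mathbf 1\{\gamma_t\le-\delta,\ \rho_t\ge1\}. \tag{10}$$

*Proof.* For one user and one batch $\mathcal B$, write

$$-\hat g=\sum_j\lambda_j\zeta_j,\qquad\zeta_j\in\partial q_j(\theta),\qquad\lambda_j=\chi p_j\rho^{H-1}/|\mathcal B|.$$

The sum is over the margins in the batch. Here $\chi\le1$ is the clipping factor, and $p_j\le\min(1,e^{-q_j(w)})$ is a softmax probability.

Let $\Lambda$ be the sum of the $\lambda_j$ with $q_j(\theta)\le\kappa$. The other $\lambda_j$ are at most $\rho^{H-1}e^{-\kappa\rho^H}=O(\rho^{-3})$. Thus

$$\|\hat g\|\le C\Lambda+C\rho^{-3},\qquad 2\|\hat g\|\ge\langle e,-\hat g\rangle\ge\kappa\Lambda-C\rho^{-3}. \tag{11}$$

Averaging over batches and gains proves the first claim.

If $\gamma\le0$, the smallest margin has $p_j\ge1/Q$, and its sample is drawn with probability at least $1/N$. When it is drawn, either $\|\hat g\|=L$, or $\chi=1$ and $\Lambda\ge1/(QN)$. In both cases $\|\hat g\|\ge c$, using (11). So $I_t\ge c\alpha$.

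For (ii), Euler's identity gives

$$\langle w,-\hat g\rangle=\frac{H\chi}{|\mathcal B|}\sum_jp_jq_j(w),\qquad p_jq_j(w)\le1/e.$$

For $\rho\ge1$ we have $\|g\|\le C\rho^{H-1}$, so $\chi\ge c\rho^{1-H}$. If $\gamma\le-\delta$, the smallest margin therefore contributes at most $-c\delta\rho$ when drawn. Expanding $\|w_{t+1}\|^2$ gives (10). ∎

### 3. Confinement

**Lemma 3.** *There are $\delta_0,R_0>0$ with the following properties.*

*(i) If $\tau\ge u$ is a stopping time, and $\gamma_t\ge-\delta_0$ and $\rho_t\ge R_0$ for $u\le t<\tau$, then*

$$\mathbb E\sum_{u\le t<\tau}I_t\mathbf 1\{\rho_t\le r\}\le Cr\qquad\text{for all }r>0.$$

*(ii) For all $\delta,\epsilon>0$ there are $\delta',R'>0$ with the following property. From any point of $\mathcal T=\{\gamma>-\delta',\ \alpha\|w\|>R'\}$, with probability at least $1-\epsilon$, all later iterates satisfy $\gamma_t>-\delta$ and $\rho_t\ge R_0$.*

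*Proof.* Take $V_m$ and $\kappa_0$ from Lemma 1 with $\delta=1$. Since $d\ge3$,

$$\Delta\|w\|^{-1/2}=-\tfrac12(d-\tfrac52)\|w\|^{-5/2}<0.$$

So for a small $\epsilon_0\le1/4$, the functions $G_m=\|w\|+\epsilon_0V_m$ satisfy $\Delta G_m^{-1/2}\le-c\|w\|^{-5/2}$ and $\|w\|/2\le G_m\le2\|w\|$.

Choose $\delta_0\le\epsilon_0\kappa_0/(2H)$ so that $V>0$ on $\{\gamma\ge-\delta_0\}$. At such a point, let $m$ maximize $V_m$. By Euler's identity, $\nabla G_m=\theta+\epsilon_0\nabla V_m$ is $(\epsilon_0\kappa_0/2)$-inward.

Put $W=\min(1,\min_mG_m^{-1/2})$. Bound $W(w_{t+1})$ using the index $m$ chosen at $w_t$, and apply Taylor's formula. Increments longer than $\rho_t/2$ contribute an exponentially small error. For large $\rho_t$, the drift of $W$ is at most

$$-\tfrac12G_m^{-3/2}\langle\nabla G_m,\mathbb E_tb_t\rangle+\tfrac{\sigma^2}2\Delta G_m^{-1/2}+C\rho_t^{-5/2}I_t+C\rho_t^{-7/2}.$$

By Lemma 2, there is an $R_0\geq 1$ such that, for $\gamma_t\ge-\delta_0$ and $\rho_t\ge R_0$,

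$$\mathbb E_tW(w_{t+1})-W(w_t)\le-c\rho_t^{-3/2}I_t-c\rho_t^{-5/2}. \tag{12}$$

At the first visit during $[u,\tau)$ to the shell $2^i\le\rho<2^{i+1}$, we have $W\le C2^{-i/2}$. Since $W\ge0$, (12) bounds the expected sum of $I_t$ in that shell by $C2^i$. Summing over shells proves (i).

For (ii), assume $\delta\le\delta_0$ and take $V'$ from Lemma 1 for this $\delta$. Define

$$Y=\alpha^{-1/2}W+e^{-\lambda\alpha V'},\qquad D=\{V'>0,\ \alpha\|w\|>R\}.$$

We choose $\lambda$ small and then $R\ge\alpha_{\max}R_0$ large, both independently of $\alpha$. On $D$, the first term of $Y$ has drift at most $-c\alpha^2(\alpha\rho_t)^{-5/2}$, by (12).

Let $Z$ be the increment of the function $V'_m$ that is maximal at $w_t$. The increment of $V'$ is at least $Z$. The inequality $\|w+v\|\le\rho+\langle\theta,v\rangle+\|v\|^2/(2\rho)$ and Lemma 2 give $\mathbb E_tZ\ge cI_t-C/\rho_t$. Hence

$$\mathbb E_te^{-\lambda\alpha Z}-1\le-\lambda\alpha(cI_t-C/\rho_t)+C\lambda^2\alpha^2.$$

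If $\gamma_t\le0$, then $I_t\ge c\alpha$, and this is nonpositive for suitable $\lambda$ and $R$. If $\gamma_t>0$, then $V'(w_t)\ge c\rho_t$. The second term of $Y$ then has drift at most $C\alpha^2e^{-c\lambda\alpha\rho_t}$, which the first term absorbs for large $R$.

Thus $Y$ is a nonnegative supermartingale until the exit from $D$. Outside $D$, we have $Y\ge(2R)^{-1/2}$. Choose $\delta'$ so that $V'\ge c\|w\|$ on $\{\gamma\ge-\delta'\}$. For large $R'$, we have $\mathcal T\subset D$ and $Y\le\epsilon(2R)^{-1/2}$ on $\mathcal T$. Optional stopping proves (ii). ∎

### 4. Entrance time

**Lemma 4.** *For any $\delta',R'>0$, the expected time to hit $\mathcal T$ is at most $\|w_0\|^2+C\alpha^{-2}$.*

*Proof.* Enlarge $R'$ so that the drift in (10) is at most $-1$ outside $\mathcal T\cup\{\alpha\|w\|\le R'\}$. From any $w$, this union is then reached in expected time at most $\|w\|^2$.

Suppose that $\alpha\|w\|\le R'$. Let $S'$ be $S$ without its weakest user, and put $O=U\cap\{\|x\|>1\}$. Since $U\subset U_{S'}$, we have $p=\pi_{S'}(O)>0$.

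Take $t_1=\lceil M'/\alpha^2\rceil$ with $M'$ large, so that $\sigma\sqrt{t_1}\,O\subset\mathcal T$. The smallest $\alpha_k$ in $S'$ is at least $\alpha$. By the induction hypothesis, the $S'$-system started at $w$ therefore lies in $\sigma\sqrt{t_1}\,O$ after $t_1$ rounds with probability at least $p/2$.

By (6), the divergence between the two systems over these rounds is at most $Ct_1\alpha^2$, which is bounded by a constant. Apply (9) with $P$ the law of the $S'$-system. It shows that the $S$-system reaches $\mathcal T$ within $t_1$ rounds with probability at least a constant $p'>0$.

By (10), the expected squared norm after this trial is at most $C/\alpha^2$. The trial and the return to the union thus take expected time at most $C/\alpha^2$. Since (2) holds for every history, trials can be repeated, and their expected number is at most $1/p'$. ∎

Combining Lemmas 3 and 4 with Markov's inequality gives, for every $\delta>0$,

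$$\Pr(\gamma_t>-\delta\text{ and }\rho_t\ge R_0\text{ for all }t\ge u)\to1\quad\text{as }\frac{u}{\|w_0\|^2+\alpha^{-2}}\to\infty. \tag{13}$$

The convergence is uniform over channels and initial points.

### 5. The limiting equation

Call a sequence of channels, initial points and horizons $T_n$ *admissible* if $T_n/(\|w_0\|^2+\alpha^{-2})\to\infty$. Put $s_t=\log(t/T_n)$ and define measures on $\mathbb R\times\mathbb R^d$ by

$$\nu_n=\sum_{t\ge1}t^{-1}\,\delta_{s_t}\otimes\mathrm{Law}(x_t).$$

Let $\mathcal M$ be the set of all vague limits along admissible sequences. By (10), $\mathbb E\|x_t\|^2\le C+o(1)$ when $s_t$ is bounded. Every $\nu\in\mathcal M$ therefore has Lebesgue time marginal. Rescaling $T_n$ shows that $\mathcal M$ is invariant under time shifts. A diagonal argument shows that it is sequentially compact.

By (13), each $\nu\in\mathcal M$ is carried by $\mathbb R\times(U\cup\Gamma)$, where $\Gamma=\{\min_jq_j=0\}$. At a nonzero point of $\Gamma$, Assumption 1 gives a direction in which $\min_jq_j$ increases strictly through zero. Hence $\dim\Gamma\le d-1$.

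By (F2), there is a closed semialgebraic set $\Sigma\subset\Gamma$, containing $0$ and of dimension at most $d-2$, with two properties:

- $\Gamma\setminus\Sigma$ is a smooth hypersurface, with $U$ locally on exactly one side.
- If $x\in\Gamma\setminus\Sigma$ and $q_j(x)=0$, every element of $\partial q_j(x)$ is normal to $\Gamma$.

For the second property, choose the stratification compatible with each set $\{q_j=0\}$.

Let $\mathcal A=\partial_s+\frac12\Delta-\frac12x\cdot\nabla$. Call $\varphi\in C_c^\infty(\mathbb R\times\mathbb R^d)$ *Neumann* if its support avoids $\mathbb R\times\Sigma$ and $\nabla\varphi$ is tangent to $\Gamma$ on $\Gamma\setminus\Sigma$.

**Lemma 5.** *Every $\nu\in\mathcal M$ is carried by $\mathbb R\times U$, and $\int\mathcal A\varphi\,d\nu=0$ for every Neumann $\varphi$.*

*Proof.* Let $\varphi$ be any test function. For $t\asymp T_n$, Taylor's formula gives

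$$\mathbb E_t\varphi(s_{t+1},x_{t+1})-\varphi(s_t,x_t)=\frac{\mathcal A\varphi}{t}+\frac{\langle\nabla\varphi,\mathbb E_tb_t\rangle}{\sigma\sqrt{t+1}}+O\Big(\frac{I_t}{t}\Big)\mathbf 1_{\operatorname{supp}\varphi}+O(t^{-3/2}),$$

with the right side evaluated at $(s_t,x_t)$.

Choose a time $u\asymp T_n$ before the support of $\varphi$, and fix $\delta\le\delta_0$. Let $\tau$ be the first $t\ge u$ with $\gamma_t\le-\delta$ or $\rho_t<R_0$. Sum the identity over the time window of $\varphi$, stopped at $\tau$, and take expectations.

By (13), $\Pr(\tau<\infty)\to0$. So the left side tends to zero, and the first term tends to $\int\mathcal A\varphi\,d\nu$. On the support, $\rho_t\le C\sqrt{T_n}$, so Lemma 3(i) bounds the expected sum of $I_t$ by $C\sqrt{T_n}$. The error terms vanish, and

$$\Big|\int\mathcal A\varphi\,d\nu\Big|\le C\sup\|\nabla\varphi\|, \tag{14}$$

where $C$ depends on $\varphi$ only through a compact set containing its support.

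Each stratum of $\Gamma$ lies locally in the zero set of a smooth function $y$ with $\nabla y\ne0$. Apply (14) to $\varphi=\psi\sqrt{y^2+r^2}$, where $\psi\ge0$ is a local test function. As $r\to0$, the gradient stays bounded and

$$\mathcal A\varphi=\frac{\psi\|\nabla y\|^2r^2}{2(y^2+r^2)^{3/2}}+O(1).$$

Hence $\int_{\{y=0\}}\psi\|\nabla y\|^2d\nu\le Cr$ for all small $r$. This proves $\nu(\mathbb R\times\Gamma)=0$.

Now let $\varphi$ be Neumann, and fix $\epsilon>0$. There is a $\delta\le\min(\delta_0,\kappa_0)$ such that $|\langle\nabla\varphi(s,x),\zeta\rangle|\le\epsilon$ whenever $\theta=x/\|x\|$ satisfies $\gamma(\theta)\ge-\delta$, $q_j(\theta)\le\delta$ and $\zeta\in\partial q_j(\theta)$. Otherwise compactness would give a point of $\Gamma\setminus\Sigma$ where $\nabla\varphi$ is not orthogonal to a normal vector.

Use this $\delta$ in the definition of $\tau$. Before $\tau$, a $\kappa_0$-inward vector exists, so (11) gives

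$$|\langle\nabla\varphi,\hat g\rangle|\le\epsilon\Lambda+C_\delta\rho^{-3}\le C\epsilon\|\hat g\|+C_\delta\rho^{-3}.$$

On the support, $\rho\asymp\sqrt{T_n}$. The terms containing $\mathbb E_tb_t$ therefore sum to at most $C\epsilon+o(1)$, with $C$ independent of $\delta$. Let $\epsilon\to0$. ∎

### 6. Identification of the limit

**Lemma 6.** *The only element of $\mathcal M$ is $ds\otimes\pi$.*

*Proof.* Let $\nu\in\mathcal M$. By interior parabolic regularity, $\nu=f(s,x)\,ds\,\pi(dx)$, where $f\ge0$ is smooth and $\partial_sf=\frac12\Delta f-\frac12x\cdot\nabla f$ on $\mathbb R\times U$.

Near a point of $\Gamma\setminus\Sigma$, use normal coordinates $(z,y)$, where $y$ is the signed distance to $\Gamma$. In these coordinates $\mathcal A$ has no mixed $z,y$ derivatives. For any local test function $\psi$, the function $\psi(s,z,y)+\psi(s,z,-y)$ is Neumann. The even reflection of $\nu$ thus solves an equation with Lipschitz second-order coefficients and bounded drift.

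By (F3), $f$ is continuous, and $\nabla f$ is locally square integrable, up to $\Gamma\setminus\Sigma$. Integration by parts gives

$$\iint\big(f\,\partial_s\varphi-\tfrac12\nabla f\cdot\nabla\varphi\big)\,d\pi\,ds=0$$

for Neumann $\varphi$. By approximation in $H^1$, this holds for all test functions supported away from $\Sigma$.

Let $\chi(x)\in[0,1]$ be Lipschitz with compact support away from $\Sigma$. Testing with $\chi^2/(1+f)^2$, after the usual averaging in time, gives

$$\begin{aligned}\frac d{ds}\int\frac{\chi^2f}{1+f}\,d\pi&=\int\frac{\chi^2\|\nabla f\|^2}{(1+f)^3}\,d\pi-\int\frac{\chi\nabla\chi\cdot\nabla f}{(1+f)^2}\,d\pi\\&\ge\frac12\int\frac{\chi^2\|\nabla f\|^2}{(1+f)^3}\,d\pi-\frac12\int\|\nabla\chi\|^2d\pi.\end{aligned}$$

Bounded parts of $\Sigma$ have finite $(d-2)$-dimensional measure. By (F4) and the Gaussian tails of $\pi$, we can let $\chi\to1$ almost everywhere with $\int\|\nabla\chi\|^2d\pi\to0$. Thus $\mathcal E(s)=\int f/(1+f)\,d\pi$ satisfies

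$$\mathcal E(s_2)-\mathcal E(s_1)\ge\frac12\int_{s_1}^{s_2}\!\!\int\frac{\|\nabla f\|^2}{(1+f)^3}\,d\pi\,ds\qquad(s_1<s_2). \tag{15}$$

The mass $\int f\,d\pi$ is $1$ for almost every $s$, and at most $1$ for every $s$ by Fatou's lemma. Jensen's inequality gives $0\le\mathcal E\le1/2$. The integral in (15) over all of $\mathbb R$ is therefore finite.

Consider the shifts $f(s-m,x)$ as $m\to\infty$. They are nonnegative solutions of bounded mass. By interior estimates, a subsequence converges in $C^1_{\rm loc}(\mathbb R\times U)$ to some $f_\infty$. Finiteness of the integral forces $\nabla f_\infty=0$.

Along a further subsequence, the shifted measures converge in $\mathcal M$. By Lemma 5, no mass is lost to $\Gamma$. Since $U$ is connected, $f_\infty=1$.

By bounded convergence, $\mathcal E(-m)\to1/2$ along this subsequence. Since $\mathcal E$ is nondecreasing and at most $1/2$, it equals $1/2$ everywhere. Strict concavity of $f/(1+f)$ gives $f\equiv1$. ∎

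### 7. Total variation

It remains to show that $\mathrm{Law}(x_{T_n})\to\pi$ in total variation along every admissible sequence with integer horizons. This statement is equivalent to Proposition 2.

Fix $\epsilon>0$ and open sets $O\Subset O'\Subset U$ with $\pi(O)\ge1-\epsilon$. For small $r>0$, consider the times $u$ with $s_u\in[-2r,-r]$. Compare (8) with the process that has $b_t=0$ from time $u$ on. If $x_u\in O$ and $r$ is small, the latter process, rescaled, leaves $O'$ before $T_n$ with probability at most $\epsilon$.

While $x_t\in O'$, all gradients are at most $Ce^{-c\sqrt{T_n}}$. By the chain rule for Gaussian shifts, the divergence between the two processes, stopped on leaving $O'$, is $o(1)$. Let $\mathsf P_v(x,\cdot)=\mathcal N(e^{-v/2}x,(1-e^{-v})I)$. We obtain

$$\|\mathrm{Law}(x_{T_n})-\mathrm{Law}(x_u)\mathsf P_{-s_u}\|_{\rm TV}\le\Pr(x_u\notin O)+\epsilon+o(1).$$

Average over $u$ with weights proportional to $1/u$. By Lemma 6, the averaged right side has upper limit at most $2\epsilon$. The averaged density of $\mathrm{Law}(x_u)\mathsf P_{-s_u}$ converges pointwise to that of $r^{-1}\int_r^{2r}\pi\mathsf P_v\,dv$. By Scheffé's lemma, it also converges in total variation.

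Finally, $\pi\mathsf P_v\to\pi$ in total variation as $v\to0$, because $\pi$ has a density. Let $r\to0$ and then $\epsilon\to0$. This completes the induction and the proof of Theorem 1. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

Given the same history, the current gains have the same law under $P$ and $P'$. Given these gains and the seeds, the two outputs are Gaussian with covariance $N_0I$. Their means differ by at most $\sum_{k\notin S}|h_{k,t}|\sqrt{P_k}$ in norm.

By (2), $\mathbb E_th_{k,t}^2\le2B^2\bar h_k^2$. Minkowski's inequality then bounds the divergence in one round, in either direction, by $B^2(\sum_{k\notin S}\sqrt{\mathrm{SNR}_k})^2$. The chain rule gives (6).

The two datasets in Theorem 2 give the same law when user $k$ is silent. By Pinsker's inequality, their actual laws are within $2B\sqrt{t\,\mathrm{SNR}_k}$ in total variation. Success on both requires a distance of at least $1/2$. ∎

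For Corollary 1(i), (6) shows that any protocol is asymptotically indistinguishable from one that uses only the data of $S$. Its error is therefore at least $R_S-o(1)$.

For (iii), alignment gives every user the received SNR of the weakest. Apply (6) with all users silent. The output is asymptotically independent of the teacher, whose label is uniform by symmetry of the last layer.

For (ii), ties have probability zero, because the activation is injective and the inputs are nonzero. The posterior of $\mathbf w^*$ given the data of $S$ is thus $\pi_S$ at $\Omega=0$. Only finitely many labelings occur, and Proposition 1 applies to each labeling of positive probability. As $\Omega\downarrow0$, the cone $U_S$ increases to its value at $\Omega=0$. By (5), the output is therefore asymptotically an independent posterior sample.

Let $(p_c)$ be the posterior law of the test label. The error of a posterior sample obeys the classical bound $1-\sum_cp_c^2\le2(1-\max_cp_c)$. Averaging gives $2R_S$. ∎

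## Appendix C: Proof of Theorem 3

By compactness, $\gamma\le-\delta$ everywhere for some $\delta>0$. The proof of (10) does not use Assumption 1, so $\mathbb E_t\rho_{t+1}-\rho_t\le-c$ for large $\rho_t$. Hence $e^{\lambda\|w\|}$ satisfies a geometric drift condition for small $\lambda$.

The Gaussian noise makes the chain irreducible and aperiodic, and makes bounded sets small. By the geometric ergodic theorem [16], the law converges in total variation to a stationary law $\nu$ with an exponential moment and a positive density. Stationarity gives

$$\int\Big\|w-\sum_ka_k\hat g_k(w)\Big\|^2d\nu+\sigma^2d=\int\|w\|^2d\nu.$$

For fixed $\nu$ and gains $\mathbf a+r\mathbf v$, this is a quadratic equation in $r$. Its leading coefficient is $\int\|\sum_kv_k\hat g_k\|^2d\nu>0$, so it has at most two roots. ∎

## Appendix D: Proof of Proposition 1

For linear models, $U_S$ is convex, and a separating vector has positive inner product with every $\nabla q_j$. This proves (i).

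For (ii), fix $S$. Let $r_j$ be the margins at $\Omega=0$, and put $\gamma_0=\min_{j\in J_S}r_j$ on the unit sphere. Let $Z$ be the semialgebraic set of unit vectors $\theta$ at which $\operatorname{conv}\bigcup\{\partial r_j(\theta):r_j(\theta)=\gamma_0(\theta)\}$ contains a multiple of $\theta$. Since $\partial q_j(\theta)=\partial r_j(\theta)-\Omega H\theta$, the subgradient condition in Assumption 1 can fail only if $\Omega\in\gamma_0(Z)$.

Use (F2) to split $Z$ into finitely many connected strata on which the set of minimizing indices is constant. On a stratum, every vector in the convex hull projects to the gradient of $\gamma_0$, while $\theta$ projects to zero. So $\gamma_0$ is constant on each stratum, and $\gamma_0(Z)$ is finite.

By Hardt's triviality theorem [17], for some $\epsilon>0$ the set $\gamma_0^{-1}((0,\epsilon))$ is homeomorphic to a product $F\times(0,\epsilon)$, with $\gamma_0$ as the second coordinate. For $\Omega<\epsilon/2$, map $(0,\epsilon)$ homeomorphically onto $(\Omega,\epsilon)$, fixing $[\epsilon/2,\epsilon)$. This gives a homeomorphism from $\{\gamma_0>0\}$ onto $\{\gamma_0>\Omega\}$, and (ii) follows.

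For wide networks we follow the path constructions of [18], [19]. In each hidden layer, the activation vectors on the training inputs lie in $\mathbb R^N$, so at most $N$ neurons span them all. Move the outgoing weights linearly onto these neurons, keeping the next layer's pre-activations fixed on the training inputs. Then shrink the incoming weights of the unused neurons to zero.

A used neuron can be moved to an unused position by copying its incoming weights and then transferring its outgoing weights linearly. Given two models in $U_S$, we can thus place one on the first $N$ neurons of every hidden layer and the other on the next $N$, without changing any training logit.

Starting from the first model, switch on the hidden weights of the second while its output weights are zero. Interpolate the output layers linearly, and then switch off the first model. Along this path, each margin is a convex combination of two positive margins. Hence $U_S$ is connected at $\Omega=0$. ∎
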